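# The limits of spectral criteria for neighbor joining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral neighbor joining (SNJ) reconstructs a latent tree by repeatedly merging the two groups of leaves whose matrix of affinities to the other leaves has the smallest second singular value. We determine how much can be gained by changing this criterion. We consider all criteria that see the other leaves only through the Gram matrix of these affinities, a class that contains every function of the singular values. Under the Jukes-Cantor model with $d\ge3$ states, the best such criterion needs $m^{1/(2d-2)}$ samples, up to logarithmic factors, to recover caterpillar trees with $m$ leaves and unequal edge lengths. Other methods need only $O(\log m)$. In Atteson's error model, we find the exact polynomial rate at which the tolerance of SNJ vanishes, and prove that no function of the singular values does better. Finally, the max quartet criterion, proposed alongside SNJ, needs order $\delta^{-8\,\mathrm{depth}}\log m$ samples, where $\delta$ is the smallest edge affinity. This refutes its stated guarantee, which has exponent 4.

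**Keywords:** latent tree models, phylogenetics, neighbor joining, singular values, sample complexity, safety radius

## 1 Introduction

Many methods for learning a latent tree are agglomerative. They score pairs of groups of leaves, merge the best pair, and repeat. The classic example is neighbor joining (NJ) [2]. Jaffe, Amsel, Aizenbud, Nadler, Chang and Kluger [1] introduced a spectral score. A set of leaves is cut off by one edge exactly when its affinities to the other leaves form a rank one matrix, and SNJ scores a merge by the second singular value of that matrix.

The guarantees in [1] leave three questions open.

- The sample bound for SNJ is at best of order $m^2\log m$, even on caterpillars, where SNJ performs especially well in simulations. The authors note that there are other measures of closeness to rank one, and that comparing matrices of different sizes may cause bias. How much could a better measure gain?
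- They propose a slower max quartet criterion, with a sample bound that depends on the depth of the tree. Is this bound sharp?
- They compare their sufficient condition with Atteson's condition for NJ [3], and suggest a rigorous comparison as future work. How does SNJ behave under Atteson's condition?

Two lines of earlier work are relevant. The first gives sufficient conditions for spectral tree recovery. It includes a robust version of SNJ [4] and top-down spectral methods [5, 6]. We know of no published lower bound specific to SNJ or its variants. Information-theoretic arguments cannot give a polynomial bound on caterpillars, since $O(\log m)$ samples suffice for trees of bounded depth [7].

The second line studies the limits of particular distance methods. Lacey and Chang [8] analyzed the first merge of NJ on a caterpillar, a setting that we borrow. Pardi, Guillemot and Gascuel [9] showed that least squares minimum evolution has a vanishing safety radius. Bryant [10] considered a whole class of linear criteria and showed that only the NJ criterion is consistent. Our class contains many consistent criteria, and we ask how accurate the best one is.

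**Our contribution.** In Section 3 we define *spectral criteria*, which are arbitrary functions of the singular values, and the larger class of *Gram criteria*. No continuity or monotonicity is assumed.

Theorem 4.1 shows that every Gram criterion needs about $m^{1/(2d-2)}$ samples on caterpillars, and that a debiased variant of SNJ attains this rate. For DNA data, the exponent 2 in [1] can thus be lowered to $1/6$ on these trees, and no further. Theorem 5.1 gives a counterexample to the max quartet guarantee [1, Theorem 5.1], the correct rate, and a modified criterion with the rate originally claimed. Theorem 6.1 gives the order of the best tolerance in Atteson's model for both classes. SNJ is optimal among spectral criteria, and normalizing the rows halves the exponent.

Auxiliary lemmas are proved in the appendices. References to [1] follow the numbering of its arXiv version.

## 2 Problem setup

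Fix $0<\delta\le\xi<1$. Let $\mathbb T_m$ be the set of unrooted bifurcating trees with leaves $[m]$ in which every edge has an *affinity* in $[\delta,\xi]$. The affinity $r(\cdot,\cdot)$ of two nodes is the product along the path between them, and $R$ is the matrix of affinities between leaves.

A *clan* is the set of leaves on one side of an edge, and its *root* is the endpoint of the edge on that side. Two disjoint clans are *adjacent* if their union is a clan. We then call the pair a *true merge*. For $C\subset[m]$, the submatrix of $R$ with rows $C$ and columns $C^c$ is denoted by $R^C$. It has rank one when $C$ is a clan. The *depth* of a tree is the maximum, over clans, of the number of edges from the root to the nearest leaf of the clan.

Let $q=d-1$. In the Jukes-Cantor model each node has a uniformly distributed state in $[d]$. Across an edge of affinity $r$, the state is copied with probability $r^{1/q}$, and is otherwise redrawn uniformly. We observe the leaves at $n$ independent sites. Let $a(i,j)$ be the number of sites at which the sequences $i$ and $j$ agree, minus $n/d$. The estimator of [1] is

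$$
\hat R(i,j)=\hat\rho(i,j)_+^{\,q},\qquad \hat\rho(i,j)=\frac{d\,a(i,j)}{qn},\tag{1}
$$

where $x_+=\max(x,0)$. The mean of $\hat\rho(i,j)$ is $\rho(i,j)=R(i,j)^{1/q}$. Put $\tau=\sqrt{8\log m/n}$. By Hoeffding's inequality, with probability at least $1-m^{-2}$ all entries satisfy

$$
|\hat\rho-\rho|\le\tau,\qquad |\hat R-R|\le q\tau\min(1,\rho+\tau)^{q-1}.\tag{2}
$$

Limits are taken as $m\to\infty$. Implicit constants may depend on $\delta,\xi,d$, but not on the criterion.

## 3 Spectral and Gram criteria

A criterion $\Phi$ assigns a score to each pair $\{A,B\}$ of disjoint sets of leaves. Starting from singletons, the algorithm merges the two clusters with the lowest score until three clusters remain. Ties are broken by an arbitrary fixed ordering of the pairs. We say that one pair *precedes* another if it is preferred under this rule.

The algorithm recovers the tree exactly when all the clusters it forms are clans. In particular, it succeeds if every pair of adjacent clans precedes every pair of non-adjacent clans.

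**Definition.** Let $C=A\cup B$.

- $\Phi$ is *spectral* if $\Phi(A,B)$ is a function of $A$, $B$ and the singular values of $\hat R^C$.
- $\Phi$ is a *Gram criterion* if $\Phi(A,B)$ is a function of $A$, $B$, the inner matrix $(\hat R(i,k))_{i,k\in C}$, and the Gram matrix $\hat R^C(\hat R^C)^T$.

The functions may also depend on $m,n,d,\delta,\xi$.

SNJ uses the spectral criterion $\sigma_2(\hat R^C)$. Other spectral criteria are $\sigma_2/\sigma_1$, the Frobenius distance to rank one, and any correction of these for the sizes of $A$ and $B$. Every spectral criterion is a Gram criterion. A Gram criterion may also use the left singular vectors, the spectra of $\hat R^A$ and $\hat R^B$, and all distances within $C$. It cannot single out a column of $\hat R^C$.

We use four lemmas. Define

$$
\alpha=\big(-\log_2(2\delta^2)\big)_+,\qquad \beta=\big(\log_2(2\xi^2)\big)_+,\qquad \kappa=\alpha+\beta .
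$$

**Lemma 3.1.** *The vector $u$ of affinities from the root of a clan to its leaves satisfies $m^{-\alpha}\le\|u\|^2\le m^{\beta}$.*

For non-adjacent clans $A,B$, let $h_1,\dots,h_t$, with $t\ge2$, be the nodes strictly between their roots. Let $P$ and $Q$ be the clans that branch off this path at $h_1$ and $h_t$. For a subset $X$ of $A$ or $P$, let $\nu_X$ be the Euclidean norm of the affinities from $h_1$ to $X$. For subsets of $B$ or $Q$, use $h_t$ instead.

**Lemma 3.2.** *Let $A',B',P',Q'$ be nonempty subsets of $A,B,P,Q$, and let $r=r(h_1,h_t)$. The submatrix of $R$ with rows $A'\cup B'$ and columns $P'\cup Q'$ has the same nonzero singular values as*

$$
\begin{pmatrix}\nu_{A'}&0\\0&\nu_{B'}\end{pmatrix}
\begin{pmatrix}1&r\\r&1\end{pmatrix}
\begin{pmatrix}\nu_{P'}&0\\0&\nu_{Q'}\end{pmatrix}.
$$

*Its second singular value is at least $(1-\xi)\min(\nu_{A'},\nu_{B'})\min(\nu_{P'},\nu_{Q'})$.*

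The lower bounds in these two lemmas are versions of [1, Lemma 4.5 and Theorem 4.1]. The next lemma lets us prove failure without following the run of the algorithm.

**Lemma 3.3.** *Suppose that each of $P$ and $Q$ contains a true merge that is preceded by $\{A,B\}$ and by all true merges inside $A$ or inside $B$. Then the algorithm fails.*

**Lemma 3.4.** *Let $n\le m^3$, and let $\ell=O(\log m)$ be the least integer with $\xi^{\ell/q}\le m^{-17}$. Consider sets of nodes that are pairwise more than $2\ell$ edges apart. For large $m$, the joint law of the sequences on these sets is within $m^{-10}$, in total variation, of the product of the laws on the individual sets.*

## 4 Required number of samples for caterpillar trees

A caterpillar is a tree whose internal nodes form a path. It has exactly two cherries, that is, clans of size two.

**Theorem 4.1.** *Let $d\ge3$ and $\delta^2\le\xi^3$, and let $\hat R$ be given by Eq. (1).*

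*(i) Suppose that $n\to\infty$ through multiples of $d$, with $n\le m^{1/(2d-2)}/\log m$. For every Gram criterion there is a caterpillar in $\mathbb T_m$ on which the first merge is wrong with probability $1-o(1)$.*

*(ii) There is a Gram criterion that recovers every caterpillar in $\mathbb T_m$ with probability $1-o(1)$ whenever $n\ge m^{1/(2d-2)}\log^2m$.*

The condition $\delta^2\le\xi^3$ says that edge lengths may differ by a factor of $3/2$. Without it, the pair of largest affinity is always a cherry.

The exponent comes from the distant leaves. Each adds noise of order $n^{-q}$ to the Gram matrix. The mean of this noise can be subtracted, but fluctuations of order $\sqrt m\,n^{-q}$ remain, against a signal of order one. An arbitrary criterion could also exploit the arithmetic of the entries. We therefore need to show that the noise hides the signal in total variation.

### 4.1 The lower bound

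Take the caterpillar whose edges all have affinity $\xi$, except for the four pendant edges of the cherries, which have affinity $\xi^{3/2}$. Both cherries, and all pairs of consecutive leaves away from the ends, then have affinity $\xi^3$.

Fix $K$, on which constants may now depend. Choose $K$ such pairs $(i_p,k_p)$ that include both cherries and are $\Omega(m)$ edges apart. We call them *test pairs*. A leaf is *far* if it is more than $2\ell$ edges from every test leaf. Only $O(\log m)$ leaves are not far.

Define

$$
F(a,b)=\big(a_+^{2q},\ a_+^qb_+^q,\ b_+^{2q}\big).
$$

The criterion sees pair $p$ through its labels, the number $I_p=\hat R(i_p,k_p)$, and its Gram matrix. Up to the factor $(d/qn)^{2q}$, the Gram matrix is given by

$$
\sum_{j\ne i_p,k_p}F\big(a(i_p,j),a(k_p,j)\big)=S_p+s_p\in\mathbb Z^3 .
$$

Here $S_p$ is the sum over the far leaves and $s_p$ is the rest. Stack these quantities into vectors $I$, $S$ and $s$. Since $|a(i,j)|\le n$, we have $\|s\|=O(n^{2q}\log m)$.

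**Lemma 4.1.** *Under the assumptions of Theorem 4.1(i), the total variation distance between $(I,S+s)$ and $(I,S)$ tends to zero.*

*Proof of Theorem 4.1(i).* Label the leaves uniformly at random. By Lemma 4.1, we may give the criterion $S_p$ in place of $S_p+s_p$, at a cost of $o(1)$ in probability. By Lemma 3.4, we may further assume that the $K$ test pairs and the set of far leaves carry independent sequences.

The sequences of all test pairs have the same law. Moreover, $(I_p,S_p)$ is one fixed function of the sequences at pair $p$ and at the far leaves. Hence the $K$ inputs to the criterion, including their labels, are exchangeable. Each test pair therefore precedes all the others with probability $1/K$.

The first merge is correct only if that pair is a cherry, which has probability at most $2/K+o(1)$. Since $K$ is arbitrary, the probability of a correct first merge tends to zero on average over labelings. It therefore tends to zero for some labeling. ∎

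### 4.2 A debiased criterion

For leaves $i,k$ and a sequence $z$, put $\hat y_z=(\hat R(i,z),\hat R(k,z))^T$. Let $\Psi_{ik}$ be the mean of $\hat y_z\hat y_z^T$ over a uniformly random $z$. It has norm $O(n^{-q})$ and depends only on $a(i,k)$. It is therefore determined by $\hat R(i,k)$ whenever the latter is positive. Define

$$
\hat\Gamma_{ik}=\sum_{j\notin A\cup B}\big(\hat y_j\hat y_j^T-\Psi_{ik}\big),\qquad
\Phi(A,B)=\max\lambda_{\min}(\hat\Gamma_{ik}).
$$

The maximum is over $i\in A$ and $k\in B$ with $\hat R(i,k)\ge\delta^4/2$. If there is no such pair, set $\Phi(A,B)=\infty$. This is a Gram criterion.

*Proof of Theorem 4.1(ii).* Let $\Gamma_{ik}=\sum_{j\notin A\cup B}y_jy_j^T$, where $y_j=(R(i,j),R(k,j))^T$.

**Step 1: Estimation.** We claim that with probability $1-o(1)$, we have $\|\hat\Gamma_{ik}-\Gamma_{ik}\|=o(1)$ uniformly over the $O(m^4)$ choices of clans $A,B$ and leaves $i,k$. For $n>m^3$, Eq. (2) bounds the error by $O(m\tau)=o(1)$. So assume that $n\le m^3$.

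The $O(\log m)$ leaves within $2\ell$ edges of $i$ or $k$ contribute an error of $O(\tau\log m)=o(1)$. The other leaves contribute $o(1)$ to $\Gamma_{ik}$. Split them into $O(\log m)$ classes, each with mutual distances greater than $2\ell$.

By Lemma 3.4, we may treat the sequences in one class as uniform and independent of each other and of $i,k$. Given the sequences at $i$ and $k$, the terms $\hat y_j\hat y_j^T-\Psi_{ik}$ are then independent and centered. Each is bounded by a constant, and is $O((\log m/n)^q)$ except with probability $m^{-10}$. Truncate the terms at this level, apply Hoeffding's inequality in each class, and sum over the classes. With probability $1-O(m^{-8})$, the total is

$$
O\big(\sqrt m\,\log m\,(\log m/n)^q\big)+O(m^{-8})=O(\log^{1-q}m)=o(1).
$$

A union bound proves the claim.

**Step 2: Separation.** In a caterpillar, each of the three clans at an internal node has a leaf within two edges of that node.

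If $A,B$ are adjacent, they thus contain a pair with $R(i,k)\ge\delta^4$. Every $\Gamma_{ik}$ has rank one, so $\Phi(A,B)=o(1)$.

If $A,B$ are not adjacent, any pair in the maximum has $R(i,k)\ge\delta^4/4$. Apply Lemma 3.2 to $\{i\}$, $\{k\}$ and the nearest leaves of $P$ and $Q$. This gives $\lambda_{\min}(\Gamma_{ik})\ge((1-\xi)\delta^6/4)^2$. Hence all adjacent pairs precede all non-adjacent pairs. ∎

## 5 The max quartet criterion

A criterion can avoid Theorem 4.1(i) by examining individual columns. One such criterion was proposed in [1, Section 5.3]:

$$
M(A,B)=\max_{i,k\in A\cup B}\ \max_{j,l\notin A\cup B}\big|\hat R(i,j)\hat R(k,l)-\hat R(i,l)\hat R(k,j)\big| .
$$

According to [1, Theorem 5.1], it recovers trees of depth $H$ from $O(\delta^{-4(H+1)}\log m)$ samples. We test this on the perfect binary tree, which consists of two complete binary trees of height $H$ joined by an edge. It has depth $H$ and $m=2^{H+1}$ leaves.

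**Theorem 5.1.** *(i) Let $d\ge3$, and let all edges of the perfect binary tree have affinity $\delta$. Suppose that $n/\log m\to\infty$ and $n=o(\delta^{-8H}\log m)$. Then for some labeling of the leaves, the max quartet algorithm fails with probability $1-o(1)$.*

*(ii) For any $d\ge2$, the algorithm recovers every tree in $\mathbb T_m$ of depth $H$ from $O(\delta^{-8H}\log m)$ samples, with probability at least $1-m^{-2}$. If each $2\times2$ determinant in $M$ is replaced by the second singular value of the same matrix, then $O(\delta^{-4H}\log m)$ samples suffice.*

Part (i) contradicts [1, Theorem 5.1]. That paper assumes strict bounds on the affinities, which we meet by widening $[\delta,\xi]$ slightly. The error lies in Step 2 of its proof, where the gap $\delta^{4(H+1)}(1-\xi^2)$ from Step 1 is replaced by $\delta^{2(H+1)}$.

For $\delta^2\le1/2$, the SNJ bound [1, Theorem 4.3] is $O(\delta^{-4H}\log m)$ on the same tree. The slower algorithm thus needs about the square of the number of samples that suffices for SNJ.

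*Proof of (i).* The assumptions give $\tau\to0$ and $\delta^{4H}=o(\tau)$. Choose $J\ge 2H/3$ with $H-J\to\infty$ so slowly that $\delta^{4J}=o(\tau)$. Let $\mathcal U$ be the family of complete subtrees of height $J$. Label the leaves uniformly at random. The estimates below hold on the event (2).

Identify the states with $\mathbb Z_d$. The differences of states along the edges are independent, and the restriction of $\hat\rho$ to a subtree depends only on the differences in that subtree. Disjoint subtrees therefore give independent estimates.

**Step 1: Wrong merges have small scores.** For $A,B\in\mathcal U$, all entries of $\hat R^{A\cup B}$ lie in $[0,\delta^{2J}+q\tau]$. Thus $M(A,B)\le(\delta^{2J}+q\tau)^2=o(\tau)$.

**Step 2: Each subtree contains a true merge with a larger score.** Consider two sibling cherries $\{i,k\}$ and $\{j,l\}$. Their four cross pairs all have $\rho=\delta^{4/q}$. By Taylor's formula, the estimated determinant equals $q\rho^{2q-1}Z+O(\tau^2)$, where

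$$
Z=\hat\rho(i,j)+\hat\rho(k,l)-\hat\rho(i,l)-\hat\rho(k,j).
$$

This is the mean of $n$ independent copies of a bounded, centered variable with a fixed variance $\varsigma^2>0$. The moderate deviation principle [11, Theorem 3.7.1] states that $\log\Pr(\sqrt nZ\ge\varsigma x)\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt n)$. Hence $Z\ge\varsigma\sqrt{\log m/n}$ with probability $m^{-1/2+o(1)}$.

Each $U\in\mathcal U$ contains $2^{J-2}=\Omega(m^{2/3})$ independent quartets of this kind. With probability $1-o(1)$, every $U$ therefore contains one whose estimated determinant is $\Omega(\tau)$.

**Step 3: The subtrees are ranked uniformly at random.** Consider a true merge inside $U$ and a quartet with a column $l\notin U$. The exact determinant is zero. The two entries of $R$ in column $l$ are $o(1)$. Since $q\ge2$, Eq. (2) shows that their errors are $o(\tau)$. The estimated determinant is thus $o(\tau)$.

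By Step 2, the last true merge inside $U$ in the order of precedence, and its score, are unchanged if we use only quartets within $U$. Computed in this way, they depend only on the labels and edge differences in $U$. These data are exchangeable over $U\in\mathcal U$. Ranking the subtrees by these last merges therefore gives a uniformly random order.

**Step 4: Failure.** Group $\mathcal U$ into the $2^{H-J-1}$ quadruples that lie below the nodes of height $J+2$. Independently in each quadruple, with probability $2/3$ the two lowest ranked members $A,B$ are not siblings. In that case their siblings are the clans $P,Q$ of Lemma 3.3, whose hypothesis holds by Steps 1–3. The probability of success is at most $3^{-2^{H-J-1}}+o(1)=o(1)$. ∎

*Proof of (ii).* For non-adjacent clans, each of $A,B,P,Q$ has a leaf within $H+1$ edges of its node $h_1$ or $h_t$. By Lemma 3.2, these four leaves give a determinant of at least $\delta^{4(H+1)}(1-\xi^2)$, and a second singular value of at least $\delta^{2(H+1)}(1-\xi)$. For adjacent clans, both quantities vanish for all quartets.

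By Eq. (2), the determinants have errors of at most $4q\tau$. By Weyl's inequality, the singular values have errors of at most $2q\tau$. The stated sample sizes make these errors smaller than half the respective gaps. ∎

## 6 Comparison with Atteson's guarantee

We now turn to deterministic errors in the distances $D=-\log R$. The *tolerance* of a criterion is the supremum of those $\eta$ for which it recovers every tree in $\mathbb T_m$ from every symmetric $\hat R$ satisfying

$$
|\log\hat R(i,j)-\log R(i,j)|\le\eta\qquad\text{for all } i\ne j .
$$

Atteson [3] proved that NJ succeeds whenever $\eta$ is less than half the shortest edge length. Its tolerance is thus at least $\frac12\log(1/\xi)$ for every $m$.

**Theorem 6.1.** *Assume that $\kappa>0$, which excludes only $\delta=\xi=1/\sqrt2$.*

*(i) Every spectral criterion has tolerance $O(m^{-\kappa})$. SNJ has tolerance $\Omega(m^{-\kappa})$.*

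*(ii) If $\delta\le\xi^2$, every Gram criterion has tolerance $O(m^{-\kappa/2})$. The angle between the sum of the $A$-rows and the sum of the $B$-rows of $\hat R^{A\cup B}$ is a Gram criterion with tolerance $\Omega(m^{-\kappa/2})$.*

Part (i) applies when all edges are equal, and the tree in its proof has diameter of order $m$. This is the regime in which [1, Section 6] finds the condition for SNJ less strict than Atteson's. Even there, some inputs satisfy Atteson's condition by a polynomial margin and defeat SNJ.

One may also rescale the distances and use $e^{-\lambda D}$ for a fixed $\lambda>0$. If the edge lengths lie in $[f,g]$, the exponent becomes

$$
\kappa=\big(2\lambda g/\ln2-1\big)_++\big(1-2\lambda f/\ln 2\big)_+ .
$$

This is minimized at $\lambda=\ln2/(2g)$. The best tolerance over all scales and all spectral criteria therefore has order $m^{-(1-f/g)}$.

The angle criterion amounts to normalizing rows. A related normalization was proposed for flattening matrices in [12].

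### 6.1 Recovery guarantees

Put $\eta'=e^\eta-1$, so that $|\hat R-R|\le\eta'R$ entrywise. Let $C=A\cup B$ be a union of two clans.

By Lemma 3.1, $\|R^C\|_F\le\sqrt2\,m^\beta$. Hence $\sigma_2(R^C)$ changes by at most $\sqrt2\,\eta'm^\beta$. It is zero for adjacent clans. For non-adjacent clans it is at least $\delta^2(1-\xi)m^{-\alpha}$, by Lemmas 3.1 and 3.2. SNJ therefore has tolerance $\Omega(m^{-\kappa})$.

Next, let $y_A,y_B$ be the two exact row sums. The perturbation turns each of them by at most $\arcsin\eta'$. For adjacent clans they are parallel.

For non-adjacent clans, split the columns into the $t$ blocks that branch off at $h_1,\dots,h_t$. On block $j$ we have $y_B=\lambda_jy_A$, where $\lambda_{j+1}\ge\lambda_j/\xi^2$. Put $c=(1-\xi^2)/(1+\xi^2)$. For any real $x$, the inequality $|1-x\lambda_j|<c$ holds for at most one $j$. By Lemma 3.1, the squared norms of consecutive blocks of $y_A$ differ by a factor of at most $m^\kappa/\delta^4$. Thus

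$$
\|y_A-xy_B\|^2\ge\frac{c^2\,\|y_A\|^2}{1+m^\kappa/\delta^4}\qquad\text{for all }x .
$$

The angle is therefore $\Omega(m^{-\kappa/2})$, and so is the tolerance. ∎

### 6.2 A tree that defeats every criterion

We construct a wrong merge together with true merges that the criterion cannot distinguish from it. Put $\epsilon=m^{-\kappa/2}$.

**Step 1: The tree.** Let $H=\lfloor\log_2(m/40)\rfloor$. A *heavy* tree is a complete binary tree with affinities $\xi$, of height $H$ if $\beta>0$ and of height 2 otherwise. A *light* tree has affinities $\delta$, and height $H$ if $\alpha>0$ and 2 otherwise.

A *full gadget* consists of an edge $h_1h_2$, two heavy trees $A,P$ attached to $h_1$, and two light trees $B,Q$ attached to $h_2$. These five edges have affinity $\xi$. In each of $P$ and $Q$, we replace one leaf by a rooted caterpillar with $2^H$ leaves and affinities $\xi$. We call this caterpillar a *tail*, and one of its deepest leaves a *port*.

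A *reduced gadget* is obtained by deleting $Q$ and $h_2$, and attaching $B$ to $h_1$ by an edge of affinity $\max(\delta,\xi^2)$. In a reduced gadget, $\{A,B\}$ is a true merge.

Start with a central full gadget. Identify each of its two ports with the $P$-ports of a new full gadget and a new reduced gadget. This gives a bifurcating tree with at most $30\cdot2^H$ leaves. Grow a subtree at an unused port to reach exactly $m$ leaves.

From now on, $\nu_A,\nu_B,\nu_P,\nu_Q$ refer to the four clans at the central edge. We have $\nu_A^2,\nu_P^2=\Theta(m^\beta)$ and $\nu_B^2,\nu_Q^2=\Theta(m^{-\alpha})$. Thus $\nu_B/\nu_A$ and $\nu_Q/\nu_P$ are $\Theta(\epsilon)$. In any gadget, the leaves at or beyond a port contribute only $e^{-\Omega(m)}$ to the corresponding norms.

We perturb only the entries that join $A\cup B$ in an outer gadget to the other leaves of the same gadget, together with their transposes. These perturbations do not affect the rows $A\cup B$ of any other gadget.

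**Step 2: Imitating the merges inside $A$ and $B$.** In each outer full gadget, rescale its own $P$-columns and $Q$-columns by factors $1\pm e^{-\Omega(m)}$, so that the two norms equal $\nu_P$ and $\nu_Q$ exactly. The inner and Gram matrices of $A\cup B$ now equal those in the central gadget. The same then holds for every subset of $A\cup B$.

**Step 3: Imitating the wrong merge.** In a reduced gadget, $R^{A\cup B}=uv^T$, where $u$ and $v$ contain the affinities to $h_1$. Let $\bar u$ be the unit vector supported on $A$ that takes opposite constant values on its two halves. Define $\bar v$ in the same way on the half of $P$ that has no tail.

Let $\tilde v$ be obtained from $v$ by multiplying the gadget's own entries by a common factor $1+O(\epsilon^2)$, chosen below. Then $\bar u\perp u$ and $\bar v\perp\tilde v$. Entrywise, $|\bar u|\le u/\nu_A$ and $|\bar v|=O(v/\nu_P)$.

For part (i), let $s_1\ge s_2$ be the nonzero singular values of the central block. In the $2\times2$ matrix of Lemma 3.2, $s_1$ lies between the largest entry and the Frobenius norm, and $s_1s_2$ is the determinant. Hence

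$$
s_1=\nu_A\nu_P(1+O(\epsilon^2)),\qquad s_2\le\nu_B\nu_Q .
$$

Since $\|u\|=\nu_A(1+O(\epsilon^2))$, we can choose $\tilde v$ with $\|u\|\,\|\tilde v\|=s_1$. Replace the block by

$$
u\tilde v^T+s_2\,\bar u\bar v^T .
$$

It now has exactly the singular values of the central block. Each entry has changed by a factor $1+O(\epsilon^2)$.

For part (ii), the assumption $\delta\le\xi^2$ gives $u=(u_A,\xi u_B)$, where $u_A,u_B$ are the central affinities from $A$ to $h_1$ and from $B$ to $h_2$. The inner matrices therefore already agree. Choose $\|\tilde v\|=\nu_P$ and replace the block by

$$
\begin{pmatrix}u_A(\tilde v+\xi\nu_Q\bar v)^T\\ u_B(\xi\tilde v+\nu_Q\bar v)^T\end{pmatrix}.
$$

It now has exactly the Gram matrix of the central block. Each entry has changed by a factor $1+O(\epsilon)$.

**Step 4: Labels and ties.** Prepare five labelings of the shape $(A,B)$, with disjoint sets of labels. For each, consider the pair $\{A,B\}$ and the true merges inside $A$ or $B$, scored as if they lay in the central gadget. Call the last of these pairs in the order of precedence the *bottleneck* of the labeling.

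Place the labeling with the earliest bottleneck in the central gadget. Among the other four, either two have an inner merge as their bottleneck, or two have $\{A,B\}$. In the first case, place these two in the outer full gadgets. In the second case, place them in the reduced gadgets. Assign the remaining labels arbitrarily.

By Steps 2 and 3, the two chosen bottlenecks keep their scores. They are true merges, and one lies beyond each central port. Lemma 3.3 shows that the algorithm fails. This proves both upper bounds on the tolerance. ∎

## Appendix A. Proofs of the lemmas of Section 3

*Proof of Lemma 3.1.* Let $t_i$ be the number of edges from the root to leaf $i$, and put $w_i=2^{-t_i}$. Then $\sum_iw_i=1$. Since $\delta^2\ge2^{-1-\alpha}$ and $\xi^2\le2^{\beta-1}$,

$$
\sum_iw_i^{1+\alpha}\le\|u\|^2\le\sum_iw_i^{1-\beta}.
$$

There are at most $m$ terms, so Jensen's inequality gives both bounds. ∎

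*Proof of Lemma 3.2.* Each of the four blocks is an outer product of affinity vectors, multiplied by $r$ if the path crosses from $h_1$ to $h_t$. The normalized vectors form an orthonormal pair on each side, which gives the stated matrix. Its smallest singular value is at least the product of those of the three factors, and $r\le\xi$. ∎

*Proof of Lemma 3.3.* Suppose that the algorithm succeeds, so that all clusters are clans. A clan splits into two clans in at most one way. Hence, once a cluster is formed, all true merges inside it have been performed.

The three final clusters meet at a node, so one of them contains $P$ or $Q$. At least one of the two merges in the hypothesis is therefore performed. Consider the moment just before this first happens. No cluster yet contains $P$ or $Q$.

A clan that meets $A$ without being contained in $A$ must contain $P$ or $Q$, and likewise for $B$. Thus $A$ and $B$ are unions of clusters. Either both are clusters, or one of them contains two adjacent clusters. In both cases an available pair precedes the chosen merge, a contradiction. ∎

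*Proof of Lemma 3.4.* At each site, the edges across which the state is copied partition the tree into components. The components receive independent uniform states. Force a redraw on every edge that leaves the $(\ell-1)$-neighborhood of one of the sets. The sets then carry independent sequences.

The partition induced on their union changes only if, at some site, the state is copied along a path of $\ell$ edges. This has probability at most $n(2m)^2\xi^{\ell/q}\le4m^{-12}$. The same bound applies to each of the at most $2m$ marginals, and the triangle inequality completes the proof. ∎

## Appendix B. Proof of Lemma 4.1

We first hide the shift $s$ up to a small remainder, by Gaussian approximation. We then hide the remainder by extracting Bernoulli variables from the sum, a device familiar from local limit theorems [13]. The first part uses the following result of Zaitsev [14], in the form given in [15, Eq. (1.1)].

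*Let $Y$ be a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $b$. For every $x>0$, it can be coupled with a centered Gaussian vector $Z$ of the same covariance so that*

$$
\Pr(\|Y-Z\|>x)\le c_1N^2\exp\big(-c_2x/(N^2b)\big),\tag{3}
$$

*where $c_1,c_2>0$ are absolute constants.*

Choose $6K+1$ groups of far leaves, each of size $L=\Theta(m/\log m)$, and call these leaves *probes*. We require their parents to be more than $2\ell$ edges from each other and from the test leaves. Since $q\ge2$, the assumption on $n$ gives

$$
\frac{n^q\log m}{\sqrt L}=O(\log^{3/2-q}m)=o(1).\tag{4}
$$

Reveal the sequences at all nodes other than the probes, including the hidden nodes. This determines $I$ and $s$. The probes become independent noisy copies of their parents. We reveal more about each probe below, and show that with probability $1-o(1)$ the conditional law of $S$ is nearly invariant under the shift $s$.

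When estimating the probability that the revealed data are suitable, Lemma 3.4 lets us treat the parents as independent uniform sequences, independent of the test leaves. Also, with probability $1-o(1)$, each of the $d^{2K}$ patterns on the test leaves occurs at $\Omega(n)$ sites. We assume this from now on.

A site is *private* to a test leaf $i$ if $i$ has state 1 there and all other test leaves have state 2. At such a site, changing a sequence $z$ from 3 to 1 increases $a(i,z)$ by one. It changes no other count between $z$ and a test leaf.

**Step 1: Small shifts.** For each test pair $p$ and each $b\in\{0,\lfloor\sqrt n\rfloor\}$, assign one group to each of the following moves of $(a(i_p,z),a(k_p,z))$:

$$
(b,0)\to(b+1,0),\qquad(0,b)\to(0,b+1),\qquad(b,b+1)\to(b+1,b+1).
$$

These moves change $S_p$ by $(\Delta,0,0)$, $(0,0,\Delta)$ and $(\Delta,\Delta',0)$, respectively, where

$$
\Delta=(b+1)^{2q}-b^{2q},\qquad \Delta'=(b+1)^q\big((b+1)^q-b^q\big)\in[\Delta/2,\Delta].
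$$

Denote the resulting change of $S$ for group $g$ by $v_g$.

For each such group, fix a site private to the leaf whose count moves. A probe is *active* if it has state 1 or 3 at this site and if, with state 3 there, its counts equal the starting point of the move.

A uniform sequence is active with probability $\Omega(1/n)$. Indeed, on the sites where $i_p$ and $k_p$ agree, the common count is within $\sqrt n$ of its mean with probability at least $3/4$. On the $\Omega(n)$ remaining sites, excluding the fixed one, the two counts are trinomial with cell probabilities $1/d,1/d,1-2/d$. By Stirling's formula, each value within $O(\sqrt n)$ of their mean has probability $\Omega(1/n)$. Since $L/n\to\infty$, every group has $\Omega(L/n)$ active probes with probability $1-o(1)$.

Reveal everything about these probes except the choice between 1 and 3 for the active ones. Up to a constant, they contribute

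$$
S^{(1)}=\sum_gB_gv_g .
$$

The $B_g$ are independent. Each is a sum of $\Omega(L/n)$ independent Bernoulli variables with parameters bounded away from 0 and 1. Such a sum is unimodal, with largest atom $O(\sqrt{n/L})$. Shifting it by an integer $k$ therefore costs $O(|k|\sqrt{n/L})$ in total variation.

Let $w\in\mathbb Z^{3K}$ with $\|w\|\le2n^q\log n$. The vectors $v_g$ with $b=\lfloor\sqrt n\rfloor$ have length $\Theta(n^{q-1/2})$ and form a basis of $\mathbb R^{3K}$ with bounded condition number. Rounding the coordinates of $w$ in this basis gives coefficients $O(\sqrt n\log n)$ and a remainder of norm $O(n^{q-1/2})$. The vectors with $b=0$ form a fixed basis of $\mathbb Z^{3K}$. Since $q\ge2$, it follows that $w$ is an integer combination of the $v_g$ with coefficients $O(n^{q-1/2})$. Uniformly over these $w$,

$$
d_{TV}\big(S^{(1)}+w,\ S^{(1)}\big)=O(n^q/\sqrt L)=o(1).\tag{5}
$$

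**Step 2: Large shifts.** For each probe $z$ in the last group, draw a second sequence $z'$ independently from the same parent. Let $V(z)\in\mathbb Z^{3K}$ be the contribution of $z$ to $S$, and put $W=(V(z)-V(z'))/n^q$.

Given the test sequences, the $4K$ counts $a(i,z),a(i,z')$ form a sum of $n$ independent, bounded, centered vectors. Their covariance has smallest eigenvalue $\Omega(n)$. This is because each count can be changed on its own at $\Omega(n)$ private sites, and all values of $(z,z')$ at a site have probability bounded below. By the central limit theorem, the counts divided by $\sqrt n$ fall in any fixed open ball with probability $\Omega(1)$.

The map $F$ is continuous and positively homogeneous of degree $2q$. Its range contains $0$ and the basis $(1,0,0),(0,0,1),(1,1,1)$. Hence $W$ falls, with probability $\Omega(1)$, in any fixed neighborhood of each vector of a basis of $\mathbb R^{3K}$. These basis vectors have norm less than 2. By the law of large numbers, with probability $1-o(1)$,

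$$
\lambda_{\min}\Big(\sum_{\|W\|\le2}WW^T\Big)=\Omega(L).
$$

Reveal the unordered pairs $\{z,z'\}$. When $\|W\|>2$, also reveal which member is the actual probe. The remaining choices are independent fair coins. Up to a constant, the group contributes a sum $S^{(0)}$ of independent integer vectors of norm at most $2n^q$. Its covariance has smallest eigenvalue $\Omega(Ln^{2q})$.

Let $Z$ be Gaussian with the same mean and covariance as $S^{(0)}$. By Eq. (3), we can couple them within distance $n^q\log n$ with probability $1-o(1)$. By Eq. (4),

$$
d_{TV}(Z+s,Z)=O\Big(\frac{\|s\|}{n^q\sqrt L}\Big)=o(1).
$$

Composing these couplings gives two copies $S^{(0)},\tilde S^{(0)}$ such that $w=S^{(0)}+s-\tilde S^{(0)}$ has norm at most $2n^q\log n$ with probability $1-o(1)$.

**Step 3: Conclusion.** Given the revealed data, $S$ equals a constant plus $S^{(0)}+S^{(1)}$, and the two terms are independent. The remainder $w$ is an integer vector. Conditioning on $S^{(0)},\tilde S^{(0)}$ and applying Eq. (5) shows that the conditional laws of $S+s$ and $S$ are within $o(1)$ in total variation. The revealed data determine $I$, so averaging over them proves the lemma. ∎
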